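\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks

\newcommand{\iprod}[2]{\langle #1, #2\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Analysis of Proximal Linearized ADMM\\ for Sparse Low-Rank Quaternion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Deng, Su and Huang on sparse low-rank quaternion approximation asserts that a proximal linearized ADMM with two linear constraints (PL-ADMM-NF) converges globally, although the usual range condition on the last block fails. We give a short, self-contained proof that covers their whole parameter range and uses fewer assumptions. It needs no monotone merit function. We sum the descent estimates before bounding the multipliers, and then apply the Kurdyka--{\L}ojasiewicz inequality of the augmented Lagrangian to the tails of the series of squared steps. Their companion theorem on PL-ADMM follows in a few lines, once a factor $1/2$ is restored in its parameter condition. An example shows that this companion theorem is false without the correction.

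\textbf{Key words}: Nonconvex linearized ADMM, Global convergence, Kurdyka--{\L}ojasiewicz property.
\end{abstract}

\section{Introduction}

A color image can be stored as a quaternion matrix and recovered by asking that this matrix have low rank and be sparse in a transform domain. The two penalties are easy to treat separately, which makes the alternating direction method of multipliers (ADMM) a natural solver. Deng, Su and Huang~\cite{DSH} introduced two models of this kind, SLRQA for noisy data and SLRQA-NF for exact data, with a proximal linearized ADMM for each. The purpose of this paper is to simplify the convergence analysis of these algorithms.

\subsection{The two models}

The convergence theorems of~\cite{DSH} concern two general problems. SLRQA is an instance of
\begin{equation}\label{P1}
\min_{x,w}\ f(x)+g(w)\qquad \text{s.t.}\quad \cC x+\cB w=b,
\end{equation}
where $f$ collects the low-rank penalty and the data-fitting term, and $g$ is a smooth sparsity penalty. It satisfies the \emph{range assumption}
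\begin{equation}\label{range}
\range(\cC)\cup\{b\}\subseteq\range(\cB).
\end{equation}
In SLRQA-NF the data enter as a second constraint, and the model is an instance of
\begin{equation}\label{P2}
\min_{x,w}\ f(x)+g(w)\qquad \text{s.t.}\quad Cx+Bw=b_1,\quad Dw=b_2,
\end{equation}
with both $f$ and $g$ smooth. The stacked constraints generally violate~\eqref{range}. The main theorem \cite[Theorem~4.6]{DSH} says that the iterates of PL-ADMM-NF nevertheless have finite length and converge to a stationary point of~\eqref{P2}. The companion result for PL-ADMM and~\eqref{P1} is \cite[Theorem~4.4]{DSH}.

\subsection{Related work}

\textbf{ADMM under the range assumption.}
Global convergence for nonconvex problems was studied in~\cite{LP,WYZ}, among others. Dual stepsizes in $(0,2)$ were treated by Gon\c{c}alves, Melo and Monteiro~\cite{GMM}, Bo\c{t} and Nguyen~\cite{BN}, and Yashtini~\cite{Yas}. These three works are the closest to~\cite{DSH}. They add squared increments to the augmented Lagrangian until it decreases at every step, and \cite{BN,Yas} then apply the Kurdyka--{\L}ojasiewicz (KL) method of~\cite{ABS,BST} to this merit function. We keep their one-step descent estimate and their recursion for the multipliers. Our lower bound by telescoping the squared norms of the multipliers is the idea of \cite[Lemma~3.8]{GMM}.

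\textbf{ADMM without the range assumption.}
For~\eqref{P2}, the same strategy leads in~\cite{DSH} to a merit function of eleven arguments and to a separate boundedness proof with its own parameter condition. The multiplier produced by the $x$-step, which we use instead, is familiar from~\cite{GMM} and from the Douglas--Rachford form of ADMM~\cite{TP}. Recently, Lin, Yang, Chen and Ma~\cite{LYCM} handled a nonsmooth last block by bounding the cumulative dual ascent, and they require the KL property at a single cluster point. Their theorems concern unit dual stepsizes and sufficiently large penalties, and do not contain the statement considered here.

\textbf{Finite length from tail sums.}
Applying a {\L}ojasiewicz inequality to the dissipation that remains after a given time is a known device for parabolic equations; see Feireisl and Simondon~\cite{FS}. The second half of the proof of Lemma~\ref{lem:crit} is a discrete version of it.

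\subsection{Contribution}

\begin{itemize}
\item We prove the main theorem of~\cite{DSH} from three short lemmas (Theorem~\ref{thm:NF}). After summation, a delayed sequence has the same norm as the original up to a boundary term, so the triangle inequality replaces the construction of a merit function. One inequality then gives both boundedness and finite length. We need no analysis of the limit set, no uniformized KL property and no external convergence theorem.

\item The proof assumes less. Condition B4 of~\cite{DSH} is dropped, and the KL property is needed only for the augmented Lagrangian at one limit point. Injectivity of $D$ may be replaced by coercivity of $g$, so inpainting with missing pixels is covered (Corollary~\ref{cor}).

\item The first of the three lemmas also gives the companion theorem (Theorem~\ref{thm:PL}), under the parameter condition that the argument in~\cite{DSH} actually uses. The condition printed there is insufficient (Remark~\ref{rem:cycle}).
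\end{itemize}

\subsection{Organization}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:conv} proves a convergence criterion and applies it to each algorithm in turn. Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

All spaces are finite-dimensional real Euclidean spaces. This includes quaternion matrices with $\iprod{X}{Y}=\operatorname{Re}\operatorname{tr}(X^*Y)$. For a linear map $A\ne0$, let $A^\#$ be its adjoint and $\sigma(A)$ its smallest positive singular value, so that
\begin{equation}\label{sv}
\sigma(A)\|u\|\le\|A^\#u\|\qquad\text{for }u\in\range(A).
\end{equation}
As in~\cite{DSH}, maps to which $\sigma$ is applied are understood to be nonzero. We write $\Delta u_k=u_k-u_{k-1}$.

The limiting subdifferential is denoted by $\partial$. We use Fermat's rule, the rules for separable sums and for adding a $C^1$ function, and the fact that $\partial\Phi$ has a closed graph when $\Phi$ is continuous~\cite{RW}.

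A continuous function $\Phi$ has the \emph{KL property} at $z_*$ if there are a neighborhood $U$ of $z_*$, a number $\eta>0$, and a continuous concave $\psi:[0,\eta)\to[0,\infty)$, of class $C^1$ on $(0,\eta)$ with $\psi(0)=0$ and $\psi'>0$, such that
\begin{equation}\label{KL}
\psi'\big(\Phi(z)-\Phi(z_*)\big)\dist\big(0,\partial\Phi(z)\big)\ge1
\quad\text{whenever } z\in U \text{ and } 0<\Phi(z)-\Phi(z_*)<\eta .
\end{equation}
Continuous functions definable in an o-minimal structure, in particular semialgebraic ones, have this property at every point~\cite{BDLS,ABRS}. This fact is used only in Remark~\ref{rem:cycle} and Corollary~\ref{cor}.

\section{Algorithm framework}\label{sec:alg}

We normalize every penalty parameter to $1$. A constraint with penalty $\beta$ is multiplied by $\sqrt\beta$, and its multiplier is divided by $\sqrt\beta$. This invertible scaling preserves the primal iterates, finite length, stationarity and the KL property.

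\subsection{The algorithm PL-ADMM}

Write $z=(x,w,\Lambda)$ and $R=\cC x+\cB w-b$. The augmented Lagrangian of~\eqref{P1} is
\[
\cL(z)=f(x)+g(w)+\iprod{\Lambda}{R}+\tfrac12\|R\|^2 .
\]
A point is \emph{stationary} if $0\in\partial\cL(z)$, that is, if $R=0$, $-\cC^\#\Lambda\in\partial f(x)$ and $-\cB^\#\Lambda=\nabla g(w)$.

Throughout, $f$ is continuous, $\nabla g$ is $L_g$-Lipschitz, and $f,g$ are bounded below. Fix $\mu\in(0,2)$ and proximal parameters with $0<p^-\le p_k\le p$ and $0<q^-\le q_k\le q$. From any $z_0$, PL-ADMM computes, for $k\ge1$,
\begin{equation}\label{scheme}
\begin{aligned}
x_k&\in\argmin_x\ f(x)+\tfrac12\|\cC x+\cB w_{k-1}-b+\Lambda_{k-1}\|^2+\tfrac{p_k}2\|x-x_{k-1}\|^2,\\
w_k&=\argmin_w\ \iprod{\nabla g(w_{k-1})}{w}+\tfrac12\|\cC x_k+\cB w-b+\Lambda_{k-1}\|^2+\tfrac{q_k}2\|w-w_{k-1}\|^2,\\
\Lambda_k&=\Lambda_{k-1}+\mu R_k,\qquad\text{where } R_k=\cC x_k+\cB w_k-b .
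\end{aligned}
\end{equation}
Put $d_k=\|\Delta z_k\|$ and $F_k=f(x_k)+g(w_k)$. The optimality conditions are
\begin{align}
-\cC^\#(\Lambda_{k-1}+R_k-\cB\Delta w_k)-p_k\Delta x_k&\in\partial f(x_k),\label{optx}\\
-\cB^\#(\Lambda_{k-1}+R_k)-q_k\Delta w_k&=\nabla g(w_{k-1}).\label{optw}
\end{align}
They show that $\partial\cL(z_k)$ contains
\[
\big(\cC^\#(\Delta\Lambda_k+\cB\Delta w_k)-p_k\Delta x_k,\ \ \cB^\#\Delta\Lambda_k+\nabla g(w_k)-\nabla g(w_{k-1})-q_k\Delta w_k,\ \ \Delta\Lambda_k/\mu\big).
\]
Hence there is $c_1>0$ with
\begin{equation}\label{subgrad}
\dist(0,\partial\cL(z_k))\le c_1d_k .
\end{equation}
Also, \eqref{optw} and the descent lemma for $g$ give
\begin{equation}\label{gdesc}
g(w_k)-g(w_{k-1})+\iprod{\Lambda_{k-1}+R_k}{\cB\Delta w_k}\le-\big(q^--\tfrac{L_g}2\big)\|\Delta w_k\|^2 .
\end{equation}
The parameter conditions will be expressed through
\[
\rho=1-|1-\mu|,\qquad K=\mu/\rho^2,\qquad M=(2q^--L_g)I+\cB^\#\cB .
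\]
Since $\rho=\min\{\mu,2-\mu\}$, we have $K\ge1/\rho\ge1$.

\subsection{The algorithm PL-ADMM-NF}

PL-ADMM-NF is the iteration~\eqref{scheme} for the stacked form of~\eqref{P2}:
\[
\cC=\begin{pmatrix}C\\0\end{pmatrix},\quad
\cB=\begin{pmatrix}B\\D\end{pmatrix},\quad
b=\begin{pmatrix}b_1\\b_2\end{pmatrix},\quad
\Lambda_k=\begin{pmatrix}\lambda_k\\\nu_k\end{pmatrix},\quad
R_k=\begin{pmatrix}r_k\\s_k\end{pmatrix}.
\]
In the notation of~\cite{DSH}, $C=\sqrt{\beta_1}\,\cC_1$, $B=\sqrt{\beta_1}\,\cB_1$, $D=\sqrt{\beta_2}\,\cB_2$, and $(p^-,p,q^-,q)$ is $(q_1^-,q_1,q_2^-,q_2)$.

\begin{remark}\label{rem:KL}
The theorems of~\cite{DSH} assume the KL property for a merit function, namely $\cL$ plus a quadratic form in the differences between the variables and their delayed copies. It is assumed at the points where all copies agree with a limit point $z_*$. Wherever the copies agree, the quadratic form and its gradient vanish. Restricting~\eqref{KL} to that subspace gives the KL property of $\cL$ at $z_*$, which is all we shall assume.
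\end{remark}

\section{Convergence analysis}\label{sec:conv}

We estimate sequences on a window $m<k\le n$, where $1\le m<n$, in the norm
\[
|u|=\Big(\sum_{k=m+1}^n\|u_k\|^2\Big)^{1/2}.
\]
Set $X=|\Delta x|$, $W=|\Delta w|$ and $\omega=d_m(X+W+d_m)$. Constants in $O(\cdot)$ do not depend on $m$ or $n$, and $A\lesssim A'$ means $A\le A'+O(d_m)$. Multiplying two such bounds between nonnegative quantities, with right sides $O(X+W)$, produces an error $O(\omega)$.

If $\|u_m\|=O(d_m)$, as for $u=\Delta x$, $\Delta w$ or $R$, then the delayed sequence $(u_{k-1})$ has norm $\lesssim|u|$. By the triangle inequality,
\begin{equation}\label{filter}
\rho|u|\lesssim\big|\big(u_k-(1-\mu)u_{k-1}\big)\big| .
\end{equation}

\subsection{A convergence criterion}

Define
\begin{equation}\label{V}
V_n=F_n+\frac{\|\Lambda_n\|^2-\|\Lambda_{n-1}\|^2}{2\mu}
=F_n+\iprod{\Lambda_{n-1}+\tfrac\mu2R_n}{R_n}
=\cL(z_n)-\tfrac{1+\mu}2\|R_n\|^2 .
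\end{equation}
Lemma~\ref{lem:crit} reduces both convergence theorems to an upper bound on $V_n$.

\begin{lemma}[Summed descent implies convergence]\label{lem:crit}
Suppose that the iterates of~\eqref{scheme} have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every subsequence of $(z_k)$ along which $F_k$ and $d_k$ are bounded is bounded.
\item There is $a>0$ such that, on all windows,
\[
|R|=O(X+W+d_m)\qquad\text{and}\qquad V_n\le\cL(z_m)-a(X^2+W^2)+O(\omega).
\]
\end{enumerate}
Then $(z_k)$ is bounded. If $\cL$ has the KL property at one limit point $z_*$, then $\sum_kd_k<\infty$, $z_k\to z_*$, and $z_*$ is stationary.
\end{lemma}

\begin{proof}
Since $\sum_{k=m+1}^nd_k^2=X^2+W^2+\mu^2|R|^2$, property (ii) and Young's inequality give $a_0,c_0>0$ with
\begin{equation}\label{key}
V_n+2a_0\sum_{k=m}^nd_k^2\le\cL(z_m)+c_0d_m^2\qquad(1\le m<n).
\end{equation}

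\emph{Boundedness.} The nonnegative numbers $\|\Lambda_n\|^2$ cannot drop by more than $1$ at all large $n$, so $V_n$ is bounded below along a subsequence. Thus \eqref{key} with $m=1$ shows that $\sum_kd_k^2<\infty$ and $\sup_nV_n<\infty$. At the indices where $\|\Lambda_n\|\ge\|\Lambda_{n-1}\|$ we have $F_n\le V_n$, so by (i) the multipliers at these indices are bounded. At all other indices $\|\Lambda_n\|$ decreases. Hence $(\Lambda_n)$ is bounded. As $R_n\to0$, \eqref{V} now shows that $(F_n)$ is bounded, and (i) shows that $(z_n)$ is bounded.

\emph{Finite length.} Put $E_m=a_0\sum_{k\ge m}d_k^2$. Letting $n\to\infty$ in~\eqref{key} along a subsequence with $z_n\to z_*$ gives
\[
2E_m\le\cL(z_m)-\cL(z_*)+c_0d_m^2 .
\]
Shrink $U$ in~\eqref{KL} to an open ball of radius $\varepsilon$ about $z_*$ on which $\cL<\cL(z_*)+\eta$. Consider an index $m$ with $z_m\in U$ and $d_m>0$, so large that $E_m<\eta$. If $E_m\le c_0d_m^2$, then
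\[
\sqrt{E_m}-\sqrt{E_{m+1}}\ge\frac{a_0d_m^2}{2\sqrt{E_m}}\ge\frac{a_0}{2\sqrt{c_0}}\,d_m .
\]
Otherwise $\cL(z_m)-\cL(z_*)>E_m>0$, and concavity, \eqref{KL} and~\eqref{subgrad} give
\[
\psi(E_m)-\psi(E_{m+1})\ge a_0d_m^2\,\psi'(E_m)\ge a_0d_m^2\,\psi'\big(\cL(z_m)-\cL(z_*)\big)\ge\frac{a_0}{c_1}\,d_m .
\]
Both $\sqrt{E_m}$ and $\psi(E_m)$ are nonnegative and nonincreasing, so $\sum_{m:\,z_m\in U}d_m<\infty$.

Choose $N$ so that the terms of this sum with $m>N$ add up to less than $\varepsilon/2$. If $n>N$ and $\|z_n-z_*\|<\varepsilon/2$, backward induction shows that $z_n,z_{n-1},\dots,z_N$ all lie in $U$. There are arbitrarily large such $n$, so $z_m\in U$ for all $m\ge N$. Therefore $\sum_kd_k<\infty$ and $z_k\to z_*$. Finally, \eqref{subgrad} gives $0\in\partial\cL(z_*)$.
\end{proof}

\subsection{Global convergence for PL-ADMM}

This subsection treats the companion theorem and is not needed for the main one.

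\begin{assumption}\label{ass:PL}
The function $f$ is coercive; $\cB$ is injective or $g$ is coercive; \eqref{range} holds; and
\begin{equation}\label{condPL}
M\succ\frac{2K(2q+L_g)^2}{\sigma(\cB)^2}\,I .
\end{equation}
\end{assumption}

\begin{theorem}[Global convergence of PL-ADMM]\label{thm:PL}
Under Assumption~\ref{ass:PL}, the iterates of~\eqref{scheme} are bounded. If $\cL$ has the KL property at one of their limit points, they have finite length and converge to a stationary point of~\eqref{P1}.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:crit}. Along a subsequence as in (i), $x_k$ and $R_k$ are bounded, hence so are $\cB w_k$ and $w_k$. Then $\cB^\#\Lambda_k$ is bounded by~\eqref{optw}. Since $\Lambda_k-\Lambda_0\in\range(\cB)$, \eqref{sv} bounds $\Lambda_k$.

For (ii), the $x$-step lowers $\cL$ by at least $\frac{p^-}2\|\Delta x_k\|^2$. By~\eqref{gdesc}, the $w$-step lowers it by at least $\frac12\iprod{M\Delta w_k}{\Delta w_k}$. The multiplier step raises it by $\mu\|R_k\|^2$. Hence
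\[
V_n\le\cL(z_n)\le\cL(z_m)-\tfrac{p^-}2X^2-\tfrac12\lambda_{\min}(M)W^2+\mu|R|^2 .
\]
The increment of $\Lambda_{k-1}+R_k$ is $R_k-(1-\mu)R_{k-1}\in\range(\cB)$. Taking differences in~\eqref{optw} and using \eqref{sv} and~\eqref{filter}, we get $\rho\,\sigma(\cB)|R|\lesssim(2q+L_g)W$. Now (ii) follows from~\eqref{condPL}.
\end{proof}

\begin{remark}\label{rem:cycle}
Apart from~\eqref{condPL}, our hypotheses follow from A1--A3 of \cite[Assumption~4.1]{DSH}. Condition A4 there requires, for some $r>1$,
\[
(q^--L_g)I+\cB^\#\cB\succ\frac{rK\big(2(q+L_g)^2+2q^2\big)}{\sigma(\cB)^2}\,I .
\]
However, the descent estimate \cite[Lemma~4.2]{DSH} supplies only $\frac12\cB^\#\cB$. With this factor restored, A4 implies~\eqref{condPL}, because $(2q+L_g)^2\le2(q+L_g)^2+2q^2$. Condition A5 is not needed.

Without the factor, the iteration can cycle. Let $x,w$ be single quaternions, and take the constraint $x-w=0$ with
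\[
f(x)=\big|\,\|x\|^2-289\,\big|,\qquad g=0,\qquad\mu=1,\qquad p_k=\tfrac1{20},\qquad q_k=\tfrac35 .
\]
The data are semialgebraic, and A1--A5 hold as printed for $L_g$ near $0$ and $r$ near $1$, since $\frac85>\frac{36}{25}$. Start at $z_0=-(17,5,6)$. The $x$-step minimizes $f(x)+\frac{21}{40}\|x\|^2-\frac3{20}\operatorname{Re}x$, so $x_1=17$. The $w$-step solves $w-11+\frac35(w+5)=0$, so $w_1=5$ and $\Lambda_1=6$. Thus $z_1=-z_0$, and by symmetry $z_k=(-1)^kz_0$.
\end{remark}

\subsection{Global convergence for PL-ADMM-NF}

Write $\sigma=\sigma(C)$, $\delta=\sigma(D)$ and $\gamma=\|B\|$. Here $M=(2q^--L_g)I+B^\#B+D^\#D$.

\begin{assumption}\label{ass:NF}\
\begin{enumerate}[label=N\arabic*]
\item\label{N1} $\nabla f$ is $L_f$-Lipschitz, $\range(B)\cup\{b_1\}\subseteq\range(C)$, and $b_2\in\range(D)$.
\item\label{N2} $C$ is injective or $f$ is coercive; and $D$ is injective or $g$ is coercive.
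\item\label{N3} $p^->\theta_x$ and $M\succ\theta_wI$, where
\[
\theta_x=\frac{12K(p+L_f)^2}{\sigma^2},\qquad
\theta_w=\frac{12\gamma^2}{\rho}+\frac{18K\big((q+L_g)^2+2\gamma^4\big)}{\delta^2}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
This assumption follows from \cite[Assumption~4.2]{DSH} exactly as printed. Conditions B1 and B2 there give \ref{N1}, \ref{N2} and our standing hypotheses. Condition B3 requires, for some $r>1$,
\[
p^->3r(\theta_{1,1}+\theta_{2,1}),\qquad M-q^-I\succ3r(\theta_{1,2}+\theta_{2,2})I .
\]
Here $\theta_{2,1}\ge0$ and, with $\kappa=\|C\|^2/\sigma^2\ge1$,
\[
\theta_{1,1}=\frac{4K(p+L_f)^2}{\sigma^2},\qquad
\theta_{1,2}=\frac{4\kappa\gamma^2}{\rho},\qquad
\theta_{2,2}=\frac{6K(q+L_g)^2}{\delta^2}+\frac{12K\kappa\big(1+(1-\mu)^2\big)\gamma^4}{\rho^2\delta^2}.
\]
So $3\theta_{1,1}=\theta_x$ and $3(\theta_{1,2}+\theta_{2,2})\ge\theta_w$, which gives \ref{N3}. In view of Remark~\ref{rem:KL}, Theorem~\ref{thm:NF} below contains \cite[Theorem~4.6]{DSH}.
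\end{remark}

We work with the multipliers $y_k=\lambda_{k-1}+r_k-B\Delta w_k$ and $v_k=\nu_{k-1}+s_k$. In terms of these, \eqref{optx} and~\eqref{optw} form a triangular system:
\begin{align}
C^\#y_k&=-\nabla f(x_k)-p_k\Delta x_k,\label{y}\\
D^\#v_k&=-\nabla g(w_{k-1})-(q_kI+B^\#B)\Delta w_k-B^\#y_k.\label{v}
\end{align}
On a window, put
\[
\alpha=\frac{L_f}{\sigma}X,\qquad \zeta=\frac{2(p+L_f)}{\sigma}X\ge2\alpha,\qquad Z=|B\Delta w|\le\gamma W .
\]
Lemma~\ref{lem:res} bounds the residuals by solving this system from top to bottom.

\begin{lemma}[Residual bounds]\label{lem:res}
Under \ref{N1},
\[
\rho|r|\lesssim\zeta-\alpha+2Z,\qquad \rho\delta|s|\lesssim2(q+L_g)W+2\gamma^2W+\gamma\zeta .
\]
\end{lemma}

\begin{proof}
For $k\ge2$,
\begin{equation}\label{incr}
\begin{aligned}
\Delta y_k&=r_k-(1-\mu)r_{k-1}-B\Delta w_k+B\Delta w_{k-1}\in\range(C),\\
\Delta v_k&=s_k-(1-\mu)s_{k-1}\in\range(D).
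\end{aligned}
\end{equation}
By~\eqref{filter}, $\rho|r|\lesssim|\Delta y|+2Z$ and $\rho|s|\lesssim|\Delta v|$. Taking differences in \eqref{y} and~\eqref{v} and using~\eqref{sv} gives
\[
|\Delta y|\lesssim(L_f+2p)X/\sigma=\zeta-\alpha,\qquad
\delta|\Delta v|\lesssim(L_g+2q+2\gamma^2)W+\gamma|\Delta y| .\qedhere
\]
\end{proof}

Lemma~\ref{lem:x} is the counterpart of~\eqref{gdesc} for $f$. The $x$-subproblem need not be convex, so we adjust $y_k$ by the mean value theorem.

\begin{lemma}[Descent for the $x$ update]\label{lem:x}
Under \ref{N1}, there are $\bar y_k=y_k+e_k$ with $\|e_k\|\le L_f\|\Delta x_k\|/\sigma$ and $|\Delta\bar y|\lesssim\zeta$ such that
\begin{equation}\label{fdesc}
f(x_k)-f(x_{k-1})+\iprod{\bar y_k}{C\Delta x_k}\le-\tfrac{p_k}2\|\Delta x_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $\range(C^\#)$ and let $h=P\Delta x_k$. Since $C(x_{k-1}+h)=Cx_k$, the minimality of $x_k$ gives
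\[
f(x_k)+\tfrac{p_k}2\|\Delta x_k\|^2\le f(x_{k-1}+h)+\tfrac{p_k}2\|h\|^2
=f(x_{k-1})+\iprod{\nabla f(\xi_k)}{h}+\tfrac{p_k}2\|h\|^2,
\]
where $\xi_k=x_{k-1}+th$ for some $t\in[0,1]$. As $\|tP\|\le1$ and $\|I-tP\|\le1$, the point $\xi_k$ is within $\|\Delta x_k\|$ of both $x_{k-1}$ and $x_k$.

Let $e_k\in\range(C)$ solve $C^\#e_k=P(\nabla f(x_k)-\nabla f(\xi_k))$. The bound on $e_k$ follows from~\eqref{sv}, and \eqref{y} gives
\[
C^\#\bar y_k=-P\big(\nabla f(\xi_k)+p_k\Delta x_k\big).
\]
Pairing with $\Delta x_k$ yields $\iprod{\bar y_k}{C\Delta x_k}=-\iprod{\nabla f(\xi_k)}{h}-p_k\|h\|^2$, and \eqref{fdesc} follows. Taking differences, with $\Delta\bar y_k\in\range(C)$ by~\eqref{incr}, yields $\sigma\|\Delta\bar y_k\|\le(p+L_f)(\|\Delta x_k\|+\|\Delta x_{k-1}\|)$. Hence $|\Delta\bar y|\lesssim\zeta$.
\end{proof}

\begin{theorem}[Global convergence of PL-ADMM-NF]\label{thm:NF}
Under Assumption~\ref{ass:NF}, the iterates of PL-ADMM-NF are bounded. If $\cL$ has the KL property at one of their limit points, then
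\[
\sum_{k\ge1}\big(\|\Delta x_k\|+\|\Delta w_k\|+\|\Delta\lambda_k\|+\|\Delta\nu_k\|\big)<\infty,
\]
and the iterates converge to a stationary point of~\eqref{P2}.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:crit}. Along a subsequence as in (i), the residuals are bounded, so \ref{N2} bounds first $w_k$ and then $x_k$. By~\eqref{incr}, $y_k-y_1\in\range(C)$ and $v_k-v_1\in\range(D)$. Hence \eqref{y} bounds $y_k$, and then \eqref{v} bounds $v_k$. Since $\Lambda_k-(y_k,v_k)=O(d_k)$, (i) holds. The first part of (ii) follows from Lemma~\ref{lem:res}.

For the second part, we leave the first constraint unaugmented and set
\[
\ell_k=F_k+\iprod{\bar y_k}{r_k}+\iprod{\nu_k}{s_k}+\tfrac12\|s_k\|^2 .
\]
Its increment is
\[
\Delta\ell_k=\Delta F_k+\iprod{\bar y_k}{C\Delta x_k+B\Delta w_k}+\iprod{\Delta\bar y_k}{r_{k-1}}
+\iprod{v_k}{D\Delta w_k}-\tfrac12\|D\Delta w_k\|^2+\mu\|s_k\|^2 .
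\]
Insert \eqref{fdesc} and~\eqref{gdesc}, noting that $\Lambda_{k-1}+R_k=(y_k+B\Delta w_k,v_k)$, and use $\iprod{e_k}{B\Delta w_k}\le\frac12\|e_k\|^2+\frac12\|B\Delta w_k\|^2$. This gives
\begin{equation}\label{step}
\Delta\ell_k\le-\tfrac{p^-}2\|\Delta x_k\|^2-\tfrac12\iprod{M\Delta w_k}{\Delta w_k}
+\tfrac12\|e_k\|^2+\iprod{\Delta\bar y_k}{r_{k-1}}+\mu\|s_k\|^2 .
\end{equation}
At the left end of the window, $\ell_m=\cL(z_m)+O(d_m^2)$, because $r_m$ and $\bar y_m-\lambda_m$ are $O(d_m)$. At the right end, \eqref{V}, $2-\mu\ge\rho$ and $|e|\le\alpha$ give
\[
V_n-\ell_n\le\iprod{B\Delta w_n-e_n}{r_n}-\tfrac{2-\mu}2\|r_n\|^2
\le\frac{\|B\Delta w_n-e_n\|^2}{2\rho}\le\frac{Z^2+\alpha^2}{\rho}.
\]
Summing~\eqref{step} over the window and applying Lemmas~\ref{lem:res} and~\ref{lem:x}, we obtain
\begin{equation}\label{sum}
V_n\le\cL(z_m)-\tfrac{p^-}2X^2-\tfrac12\lambda_{\min}(M)W^2+\frac{S_1}{\rho}+\frac{K S_2}{\delta^2}+O(\omega),
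\end{equation}
where
\begin{align*}
S_1&=\tfrac32\alpha^2+Z^2+\zeta(\zeta-\alpha+2Z)\le(\zeta+Z)^2\le\tfrac65\zeta^2+6\gamma^2W^2,\\
S_2&=\big(2(q+L_g)W+2\gamma^2W+\gamma\zeta\big)^2\le9(q+L_g)^2W^2+18\gamma^4W^2+3\gamma^2\zeta^2 .
\end{align*}
Here we used $\zeta\ge2\alpha$ and the Cauchy--Schwarz inequality, with $\frac56+\frac16=1$ and $\frac49+\frac4{18}+\frac13=1$.

Finally, test $M\succ\theta_wI$ on a unit vector $u$ with $\|Du\|=\delta$:
\[
2q+\gamma^2+\delta^2>\theta_w\ge12\gamma^2+18q^2/\delta^2\ge12\gamma^2+2q-\delta^2/18 .
\]
Thus $\gamma^2<\delta^2/10$. Together with $1/\rho\le K$, this gives
\[
\frac{S_1}{\rho}+\frac{KS_2}{\delta^2}\le\Big(\frac65+\frac3{10}\Big)K\zeta^2+\frac{\theta_w}2W^2
=\frac{\theta_x}2X^2+\frac{\theta_w}2W^2 .
\]
By \eqref{sum} and \ref{N3}, (ii) holds with $a=\frac12\min\{p^--\theta_x,\ \lambda_{\min}(M)-\theta_w\}>0$.
\end{proof}

In SLRQA-NF, $C=-B=\sqrt{\beta_1}\,I$ and $D=\sqrt{\beta_2}\,\mathcal P_\Omega\mathcal A\mathcal W^\#$. Here $\mathcal W$ is an orthogonal transform, $\mathcal A$ is a linear operator on images, and $\mathcal P_\Omega$ keeps the observed pixels. The function $g$ is a positive multiple of the Huber function. As soon as a pixel is missing, $D$ has a nontrivial kernel and B2 of~\cite{DSH} fails. Condition \ref{N2} still holds, since $g$ is coercive.

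\begin{corollary}\label{cor}
Suppose that SLRQA-NF is feasible, and that its low-rank penalty $f$ is bounded below, has an $L_f$-Lipschitz gradient, and is definable in an o-minimal structure. Take $p_k=p$ and $q_k=q$ with
\[
\beta_1>12K(p+L_f)^2/p,\qquad 2q\ge L_g+12\beta_1/\rho .
\]
Then, for all sufficiently large $\beta_2$, PL-ADMM-NF converges to a stationary point from every starting point.
\end{corollary}

\begin{proof}
Conditions \ref{N1} and \ref{N2} hold, and $p>\theta_x$ because $\sigma^2=\beta_1$. Moreover, $M\succeq(12\beta_1/\rho+\beta_1)I$, while $\theta_w\to12\beta_1/\rho$ as $\beta_2\to\infty$. So \ref{N3} holds for large $\beta_2$. Since $\cL$ is definable, Theorem~\ref{thm:NF} applies.
\end{proof}

\section{Conclusion}\label{sec:end}

Boundedness and finite length for both algorithms follow from the single summed inequality~\eqref{key}. For PL-ADMM-NF, this inequality comes from the triangular system \eqref{y}--\eqref{v} and holds on the whole parameter range stated in~\cite{DSH}. For PL-ADMM, it is the standard descent estimate summed over a window, and it holds under the corrected form of the parameter condition.

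\begin{thebibliography}{99}

\bibitem{ABRS} H.~Attouch, J.~Bolte, P.~Redont and A.~Soubeyran. Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality. \emph{Math. Oper. Res.}, 35:438--457, 2010.

\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F.~Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. \emph{Math. Program.}, 137:91--129, 2013.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18:556--572, 2007.

\bibitem{BST} J.~Bolte, S.~Sabach and M.~Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.}, 146:459--494, 2014.

\bibitem{BN} R.~I.~Bo\c{t} and D.-K.~Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. \emph{Math. Oper. Res.}, 45:682--712, 2020.

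\bibitem{DSH} Z.~Deng, Y.~Su and W.~Huang. SLRQA: A sparse low-rank quaternion model for color image processing with convergence analysis. arXiv:2408.03563.

\bibitem{FS} E.~Feireisl and F.~Simondon. Convergence for semilinear degenerate parabolic equations in several space dimensions. \emph{J. Dynam. Differential Equations}, 12:647--673, 2000.

\bibitem{GMM} M.~L.~N.~Gon\c{c}alves, J.~G.~Melo and R.~D.~C.~Monteiro. Convergence rate bounds for a proximal ADMM with over-relaxation stepsize parameter for solving nonconvex linearly constrained problems. arXiv:1702.01850.

\bibitem{LP} G.~Li and T.~K.~Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.}, 25:2434--2460, 2015.

\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen and S.~Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.

\bibitem{RW} R.~T.~Rockafellar and R.~J.-B.~Wets. \emph{Variational Analysis}. Springer, 1998.

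\bibitem{TP} A.~Themelis and P.~Patrinos. Douglas--Rachford splitting and ADMM for nonconvex optimization: tight convergence results. \emph{SIAM J. Optim.}, 30:149--181, 2020.

\bibitem{WYZ} Y.~Wang, W.~Yin and J.~Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 78:29--63, 2019.

\bibitem{Yas} M.~Yashtini. Convergence analysis of a proximal linearized ADMM algorithm for nonconvex nonsmooth optimization. arXiv:2009.05361.

\end{thebibliography}

\end{document}
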